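# List-Decodable Learning using Batches Reduces to Robust Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

In list-decodable learning using batches, an $\alpha$ fraction of the sources provide $n$ i.i.d. samples each from an unknown distribution, and the other sources are adversarial. Efficient algorithms in this model have been designed for particular problems, mainly linear regression. We give a reduction that does not depend on the problem.

Every deterministic statistical query (SQ) algorithm that tolerates a small constant amount of corruption yields a list-decoder with batch size $O(\log(1/\alpha))$ and list size $O(1/\alpha)$. With a longer list, still independent of the dimension, batches of size $n$ turn the inlier fraction $\alpha$ into $\alpha^{1/n}$, up to an arbitrarily small error. This fraction is the best possible. The overhead is a polynomial of degree $O(n)$, and an SQ lower bound indicates that this degree is needed at logarithmic batch size.

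The reduction gives list-decoders for classification and for Gaussians with unknown covariance. For sub-Gaussian regression it shows that the optimal error with a dimension-independent list decays as $1/n$, up to a logarithm. Earlier guarantees decay as $1/\sqrt n$.

## 1 Introduction

Learning from partly corrupted data is a basic problem in statistics. When the corrupted fraction is small, the works [DKK+16, LRV16] have led to efficient algorithms for estimating means and covariances, for regression, for classification, and for many other tasks [DK23].

When only a fraction $\alpha<1/2$ of the data is genuine, the learner can at best return a short list that contains a good answer [BBV08, CSV17]. Even this is often out of reach. List-decodable regression has SQ complexity $d^{\mathrm{poly}(1/\alpha)}$ [DKP+21]. Binary classification is impossible, because the adversary can make the labels uniformly random.

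Das, Jain, Kong and Sen [DJKS23] pointed out that data usually arrives in batches, one from each source, and that a source is either genuine or not. They gave a polynomial time algorithm for list-decodable regression with batches of size $\tilde\Omega(1/\alpha)$. Diakonikolas, Kane, Karmalkar, Liu and Pittas [DKK+25] reduced the batch size when the covariates have certifiably bounded higher moments. Both arguments rely on the concentration of the average gradient in a batch.

These results leave a general question. How much does a batch of size $n$ help an efficient learner, and does every problem need its own algorithm? We answer it for all problems that have a robust SQ algorithm, that is, a robust algorithm that sees the data only through averages.

**Theorem 1 (Informal).** *Suppose a deterministic SQ algorithm with $q$ queries of tolerance $\tau$ solves a task for $\mathcal D$, even when its queries are answered for an arbitrary distribution within total variation distance $\eta$ of $\mathcal D$. Then the task can be list-decoded when only an $\alpha$ fraction of the batches is genuine,*

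1. *with batch size $n=O(\log(1/\alpha)/\eta^2)$ and list size $O(1/\alpha)$, and*
2. *with batch size $n=O(\log(1/\alpha)/\eta)$ and a list size that depends only on $\alpha$ and $\eta$.*

*The number of batches and the overhead in running time are $O_{\alpha,\eta}\big((q/\tau)^{O(n)}\big)$.*

The reduction assumes nothing about $\mathcal D$, the domain or the task. The batch size and the list size do not depend on $q$, $\tau$ or the dimension. For fixed $\alpha$ and $\eta$, a polynomial time robust algorithm therefore becomes a polynomial time list-decoder with batches of constant size.

We define the problem in Section 3 and state the results in Section 5. Section 6 explains the ideas. Section 7 gives the algorithm and proves the two main theorems.

## 2 Related Work

**Robust Estimation and Regression.** Filtering [DKK+16] and robust gradient descent [PSBR20, DKoS19] use the data through weighted averages, so they fit the SQ model of [Kea98]. The robust algorithms in our applications are versions of these and of [DKS18b, CDGW19]. We include their proofs to verify the SQ form, and claim no novelty for them.

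**Robust Learning from Batches.** Untrusted batches were introduced in [QV18] for discrete distributions. They were studied for structured distributions and for classification in [CLM20, JO20]. These works assume a genuine majority. Mixtures of regressions with batches are treated in [KSS+20, JSK+23].

**List-Decodable Learning.** Without batches, algorithms are known for means [CSV17, DKS18a], regression [KKK19, RY20] and covariances [IK22], among other problems. For Gaussian means, [CCKL25] showed that a longer, dimension-independent list gives higher accuracy. Theorem 4 below exhibits such a tradeoff for general problems. The works closest to ours are [DJKS23, DKK+25]. The latter also reduces the single-sample problem to the batch problem, and our main results go in the opposite direction. We know of no earlier general reduction in this direction.

**Boosting and Prediction.** Our proof combines several known tools.

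- Fitting a model until no test distinguishes it from the data is the boosting argument of [TTV09]. Versions for log-loss and for sequence models appear in [VZ12, AGK22].
- Our potential is the likelihood-ratio objective of [NWJ10]. Its optimality condition is that of the log-optimal portfolio [BC80, LRR25].
- Averaging predictions over prefixes is the progressive mixture method [YB99].
- The duality in Lemma 9(a) is of the kind used in [HT10, LRR25].

## 3 Problem formulation

Let $\mathcal D$ be an unknown distribution on a measurable space $X$, and let $\alpha\le 1/2$. We receive a collection $B$ of $m$ batches $x^b\in X^n$. An unknown sub-collection $G$, of fixed size at least $\alpha m$, consists of independent draws from $\mathcal D^n$. An adversary chooses the other batches after seeing these good batches. It does not see the coins of our algorithm.

**SQ algorithms.** An SQ algorithm $\mathcal A$ adaptively chooses queries $\phi_1,\dots,\phi_q:X\to[0,1]$, receives answers $a_1,\dots,a_q$, and returns an output. The queries and answers form a *transcript*. For a tolerance $\tau\le 1$, the transcript is *valid for* a distribution $\mathcal D'$ if
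$$|a_i-\mathbb E_{\mathcal D'}\phi_i|\le\tau\quad\text{for all } i.$$

Throughout, $\mathcal A$ is deterministic. We write $t_{\mathcal A}$ for a bound on its running time and on the time to evaluate one query at one point. By adding a clock, we may assume that these bounds hold for all answers. Arithmetic has unit cost.

**Contamination.** We call $\mathcal D'$ a *$(\beta,\epsilon)$-contamination* of $\mathcal D$ if $\mathcal D'(S)\ge\beta\mathcal D(S)-\epsilon$ for every event $S$. For $\epsilon=0$ this is Huber's model with inlier fraction $\beta$. In general it implies $\mathrm{TV}(\mathcal D,\mathcal D')\le 1-\beta+\epsilon$.

## 4 Notation

We write $\mathbb E_B$ and $\mathbb E_G$ for averages over all batches and over good batches. The uniform distribution on all $mn$ samples is $\mu$. For a function $f>0$, the distribution $\mu_f$ has density $f/\mathbb E_\mu f$ with respect to $\mu$.

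For $x\in X^n$, let $x_{<j}=(x_1,\dots,x_{j-1})$. A *prefix* is any sequence of fewer than $n$ points of $X$, possibly empty. Logarithms are natural, and $\log_+=\max\{\log,0\}$.

## 5 Main Results

Our first theorem runs $\mathcal A$ once for each source. For a typical genuine source, the run is a legitimate run on a distribution close to $\mathcal D$.

**Theorem 2.** *There is a universal constant $c$ with the following property. Let $\epsilon\in(0,1/2]$ and $|G|\ge q\,(\alpha\tau\epsilon)^{-cn}$. In time $t_{\mathcal A}\,\mathrm{poly}(m)\,(q/\alpha\tau\epsilon)^{O(n)}$, Algorithm 1 produces a transcript of $\mathcal A$ for each batch. With probability at least $0.99$, there are distributions $\mathcal D_b$, $b\in G$, such that the transcript of $b$ is valid for $\mathcal D_b$ and*
$$\frac1{|G|}\sum_{b\in G}\mathrm{KL}(\mathcal D\,\|\,\mathcal D_b)\le\frac{\log(1/\alpha)}{n}+\epsilon .$$

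Take $\epsilon=\min\{1/2,\log(1/\alpha)/n\}$. By Markov's inequality, at least half of the good batches have divergence at most $4\log(1/\alpha)/n$. Keeping the outputs for $\lceil10/\alpha\rceil$ random batches gives the following.

**Corollary 3.** *Suppose $\mathcal A$ is correct on every transcript that is valid for some $\mathcal D'$ with $\mathrm{KL}(\mathcal D\|\mathcal D')\le4\log(1/\alpha)/n$. From $(nq/\alpha\tau)^{O(n)}$ batches, and in time $t_{\mathcal A}(nq/\alpha\tau)^{O(n)}$, one can compute a list of size $\lceil10/\alpha\rceil$ that contains a correct output with probability at least $0.98$.*

With Pinsker's inequality this proves the first part of Theorem 1. The second part follows from the next theorem with $\epsilon=\eta/2$, since $1-\alpha^{1/n}\le\log(1/\alpha)/n$.

**Theorem 4.** *Under the assumptions of Theorem 2, one can compute*
$$N=\exp\!\big(O\big(n\,\epsilon^{-4}\log^3(1/\alpha\epsilon)\big)\big)$$
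*transcripts of $\mathcal A$ in time $t_{\mathcal A}\,\mathrm{poly}(m)\,(Nq/\alpha\tau\epsilon)^{O(n)}$. With probability at least $0.99$, one of them is valid for an $(\alpha^{1/n},\epsilon)$-contamination of $\mathcal D$.*

The theorem holds for every $n$. For example, pairs of samples raise the inlier fraction from $\alpha$ to $\sqrt\alpha$. The next proposition addresses the root and the exponent.

**Proposition 5.**

*(a) Let $\beta>\alpha^{1/n}$. A list-decoder for $m$ batches of size $n$ also solves its task from $mn$ single samples of any $(\beta,0)$-contamination. Its failure probability increases by at most $e^{-2(\beta^n-\alpha)^2m}$.*

*(b) For every sufficiently large $n$, there are an $\alpha$ and a task in dimension $d$ that satisfy the hypothesis of Corollary 3 with $q=d$ and $\tau=1/(20d)$, and for which the following holds. Every SQ list-decoder that makes $Q$ queries of tolerance $\tau'$ on whole batches, and has list size at most $e^{d/16}$, needs $Q/\tau'^2\ge d^{\Omega(n)}$ for large $d$.*

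Part (a) is the grouping reduction of [DKK+25]. Together with Theorem 4, it places the batch problem between two single-sample problems, both with inlier fraction essentially $\alpha^{1/n}$. It also shows that classification needs $n\ge\log_2(1/\alpha)$, so the batch size in Theorem 1 has the right dependence on $\alpha$.

We next apply the theorems to regression. Here $y=w^*\cdot x+\xi$ with $x\in\mathbb R^d$. The parameters below and a bound $r_0\ge\|w^*\|$ are known.

**Corollary 6.** *Let $\kappa=\log(1/\alpha)/n$ and $M=\big(dn\log(2+r_0/\sigma)/\alpha\big)^{O(n)}$. Let $c_0$ be a small universal constant. The algorithms below succeed with probability at least $0.98$.*

*(a) Suppose $I/C_3\preceq\mathbb E xx^\top\preceq I$ and $\mathbb E(v\cdot x)^4\le C(\mathbb E(v\cdot x)^2)^2$ for all $v$. Suppose $\xi$ is independent of $x$, with mean zero and variance at most $\sigma^2$. If $\kappa\le c_0/(CC_3^2)$, then time and sample size $M$ suffice for list size $O(1/\alpha)$ and error $O(C_3\sigma\sqrt\kappa)$.*

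*(b) Suppose $\mathbb Exx^\top=I$ and $\mathbb E[\xi x]=0$. Suppose $|\xi|/\sigma$, and $|v\cdot x|$ for every unit $v$, exceed $t$ with probability at most $2e^{-t^2/8}$. If $\kappa\le c_0$, then time and sample size $2^{\mathrm{poly}(n)}M$ suffice for list size $2^{\mathrm{poly}(n)}$ and error $O(\sigma\kappa\log(1/\kappa))$.*

*(c) In the setting of (b), let $\alpha\le1/4$ and $\alpha m\ge20$. Any algorithm with error below $\sigma\kappa/3$ with probability $0.9$ needs list size $\Omega(d)$.*

For comparison, [DJKS23] obtains error $\tilde O(\sigma/\sqrt{n\alpha})$ and list size $O(1/\alpha^2)$ for $n=\tilde\Omega(1/\alpha)$, under the assumptions of (a) and a bound on $\|x\|$. For isotropic covariates whose moments of degree $O(k)$ are certifiably bounded by $Q$, [DKK+25] obtains error $O(kQ^{1/k}\sigma\alpha^{-3/k}/\sqrt n)$ and list size $O(1/\alpha)$.

**Corollary 7.** *Let $\kappa=\log(1/\alpha)/n\le c_0$. Each of the following can be achieved with list size $O(1/\alpha)$ and probability $0.98$.*

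*(a) Let $x$ be uniform on $\{\pm1\}^d$ or standard Gaussian. Let the label be a $\pm1$-valued function of $x$ within squared $L_2$ distance $\epsilon_0$ of a polynomial of degree $r$. Classification error $\epsilon_0+O(\kappa)$ is achieved in time $((d+1)^rn/\alpha)^{O(n)}$.*

*(b) Let $\mathcal D=N(0,\Sigma)$ with $I/\rho\preceq\Sigma\preceq I$. Total variation error $O(\sqrt\kappa)$ is achieved in time $(dn\log(2\rho)/\alpha)^{O(n)}$.*

*(c) Suppose $\mathcal A$ minimizes a $[0,1]$-valued loss to within $\epsilon_0$ under every distribution. Excess loss $\epsilon_0+O(\sqrt\kappa)$ is achieved in time $t_{\mathcal A}(nq/\alpha\tau)^{O(n)}$.*

For instance, (a) covers every function of $s$ halfspaces on the cube, with $r=O(s^2/\epsilon_0^2)$ [KOS04].

The reduction can also be applied to blocks of samples.

**Corollary 8.** *Let $\mathcal A$ be an SQ algorithm on $X^s$. Suppose it returns a list containing a correct answer whenever its transcript is valid for a distribution that is at least $\beta\mathcal D^s$ on some event of $\mathcal D^s$-probability at least $0.9$. If $\beta\le e^{-10}\alpha^{40/t}$, the task can be list-decoded from batches of size $ts$. The list grows by a factor $O(1/\alpha)$, and the time is $t_{\mathcal A}(tq/\alpha\tau)^{O(t)}$.*

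So if such an algorithm runs in time $\mathrm{poly}(d/\beta)$ with batch size $\mathrm{poly}(1/\beta)$, then batch size $t\alpha^{-O(1/t)}$, up to a constant factor, suffices in time $(td/\alpha)^{O(t)}$. For fixed $t$ this is polynomial in both $d$ and $1/\alpha$.

**Remark.** Our running time has exponent $O(n)$, although one may always discard samples to lower $n$. For regression with $n=\tilde\Omega(1/\alpha)$, the algorithm of [DJKS23] is much faster. We do not know whether batches of size $\mathrm{poly}(1/\alpha)$ allow a fixed exponent for every robust SQ algorithm. A randomized $\mathcal A$ is covered if most settings of its coins give a correct deterministic algorithm. We make no claim for other randomized algorithms.

## 6 Technical Overview

**How batches help.** Suppose we knew the law $P$ of a random batch. Since $P\ge\alpha\mathcal D^n$, the chain rule gives
$$\sum_{j=1}^n\mathbb E_{x\sim\mathcal D^n}\,\mathrm{KL}\big(\mathcal D\,\|\,P(\cdot\mid x_{<j})\big)=\mathrm{KL}(\mathcal D^n\|P)\le\log(1/\alpha).$$
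Given a random prefix of a genuine batch, the law of the next sample is therefore close to $\mathcal D$, and we could run $\mathcal A$ on it. But this conditional law cannot be estimated, because in high dimension no two batches share a prefix. We instead train a model $W\mu^n$ of the batches and use its conditional laws $\mu_f$.

**Certificates of failure.** The distribution $\mu_f$ need not be close to $\mathcal D$. We only need some distribution close to $\mathcal D$ that gives the same answers to the $q$ queries. If there is none, duality provides a nonnegative combination $h$ of the queries that is small on average under $\mu_f$ and typically larger under $\mathcal D$.

The algorithm cannot find $h$, since $h$ depends on $\mathcal D$. However, the product $\prod_j(fh)(x_j)$ amplifies the gap exponentially in $n$, which overcomes the factor $\alpha$. The product is nonnegative, so the adversarial batches cannot cancel the contribution of the good ones. It is also a linear combination of $(q+1)^n$ functions that the algorithm knows. One of these must expose an error in the model.

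**Training the model.** The queries depend on the model, and the model depends on the queries. Boosting resolves this circularity. Each exposed error raises a log-likelihood potential, so eventually the model passes all the tests that it generates.

**Clipping.** The tests must be passed to an accuracy that depends on $\|f\|_\infty$, while a more accurate model can have larger conditional densities. We clip these densities at a level proportional to $1/\alpha$. This costs little, because the good samples make up an $\alpha$ fraction of $\mu$.

**Obtaining the exact root.** Let $\beta=\alpha^{1/n}$, and again suppose $P$ is known. If $P(\cdot\mid x_{<j})$ does not dominate $\beta\mathcal D$, choose $x_j$ at which domination fails. This cannot happen $n$ times in a row, since then $P(x)<\alpha\mathcal D^n(x)$. Theorem 4 follows this argument, with the certificate $h$ playing the role of the set where domination fails.

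## 7 Algorithm and Proofs of Theorems 2 and 4

Set
$$\zeta=\frac{\epsilon^2}{10},\qquad\Gamma=\frac1{\alpha\zeta},\qquad\delta=\frac{\zeta^{n+1}}2\Big(\frac{\tau}{8\Gamma}\Big)^n,\qquad\gamma=\frac{\delta\zeta^2}4,\qquad R=\frac{64}{\gamma\delta^2},\qquad U=\frac{65}{\delta^2}.$$

**The model and its conditionals.** The algorithm maintains a function $W:X^n\to[\zeta,U]$. In each round it draws $K=(\alpha\tau\epsilon)^{-O(n)}$ independent *tails* $t^1,\dots,t^K\sim\mu^n$. For $0\le j\le n$, let
$$W_j(x_1,\dots,x_j)=\frac1K\sum_{i=1}^KW(x_1,\dots,x_j,t^i_{j+1},\dots,t^i_n).$$
For a prefix $z\in X^{j-1}$ and a point $y\in X$, define
$$p(y\mid z)=\frac{W_j(z,y)}{W_{j-1}(z)},\qquad\bar p=\min\{\max\{p,\zeta\},\Gamma\},\qquad g=\log_+(p/\Gamma).$$
The product of the conditionals telescopes, so $W(x)=W_0\prod_jp(x_j\mid x_{<j})$ for every $x\in X^n$.

**Candidates.** A *candidate* is an average of functions $\bar p(\cdot\mid z)$. The two theorems differ in which candidates, and which $n$-tuples of candidates, are used.

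- *For Theorem 2.* For $x\in X^n$ let $f_x=\frac1n\sum_j\bar p(\cdot\mid x_{<j})$. Each batch $b$ gives the candidate $f_b=f_{x^b}$ and the tuple $(f_b,\dots,f_b)$.
- *For Theorem 4.* Let
$$k=\lceil16\log^2\Gamma/\zeta^2\rceil,\qquad\pi=\tfrac12(\alpha\epsilon^n/2)^k,\qquad L=\lceil(8/\pi)\log(1000n(R+1))\rceil.$$
A random candidate of level $j$ is $\frac1k\sum_{i\le k}\bar p(\cdot\mid x^{b_i}_{<j})$, where $b_1,\dots,b_k$ are independent and uniform in $B$. For each $j\in[n]$ we draw a fresh pool of $L$ independent candidates of level $j$. We use all $L^n$ tuples whose $j$th entry lies in pool $j$.

**Running $\mathcal A$ on a candidate.** Let $\bar\phi$ be the query $\phi$ rounded down to a multiple of $\tau/4$. To run $\mathcal A$ on $f$, we answer each query $\phi$ with $\mathbb E_{\mu_f}\bar\phi$, rounded down in the same way.

**Tests.** A *test* for a tuple $(f_1,\dots,f_n)$ is a function
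$$T(x)=\prod_{j=1}^n\frac{f_j(x_j)\,\psi_j(x_j)}{\Gamma}\in[0,1],$$
where each $\psi_j$ is the constant $1$ or a rounded query from the run on $f_j$. Its *discrepancy* is
$$\Delta(T)=(1-\zeta)\,\mathbb E_B[T/W]+\zeta\,\mathbb E_{\mu^n}[T/W]-\mathbb E_{\mu^n}[T].$$

> **Algorithm 1.** Start with $W\equiv1$ and repeat the following round. Abort if more than $R$ updates are called for.
>
> 1. Draw fresh tails.
> 2. If $W_0>1+\delta$, update $W\gets\max\{\zeta,(1-\gamma)W\}$ and go to the next round.
> 3. Form the candidates and tuples, and run $\mathcal A$ on every candidate.
> 4. Using fresh draws from $\mu^n$, estimate $\Delta(T)$ to within $\delta/4$ for every test $T$.
> 5. If the estimate for some $T$ exceeds $3\delta/4$ in absolute value, let $s$ be its sign and update $W\gets\max\{\zeta,W+s\gamma T\}$. Otherwise return the transcripts of this round.

We use two lemmas and a regularity condition, all established in the appendix.

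Consider a transcript whose answers are multiples of $\tau/4$. A distribution $\nu$ *fits* it if $|\mathbb E_\nu\bar\phi_i-a_i|\le\tau/4$ for all $i$. In particular, $\mu_f$ fits the run on $f$. A *certificate* for the transcript is a function
$$h=\lambda_0+\sum_{i=1}^q\lambda_i\bar\phi_i,\qquad h\ge0\text{ on }X,\qquad\sum_{i=0}^q|\lambda_i|\le8/\tau.$$
Put $\beta=\alpha^{1/n}$. The transcript *fails* if it is not valid for any $(\beta,\epsilon)$-contamination of $\mathcal D$.

**Lemma 9.** *Consider a transcript that some distribution fits.*

*(a) It has a certificate $h$ such that $\mathbb E_\nu h\le1$ for every fitting $\nu$, and such that the transcript is valid for some $\mathcal D'$ with $\mathrm{KL}(\mathcal D\|\mathcal D')\le\mathbb E_{\mathcal D}\log h$.*

*(b) If it fails, it has a certificate $h$ such that $\mathbb E_\nu h\le\beta\,\mathbb E_{\mathcal D}\min\{h,1\}-\epsilon$ for every fitting $\nu$.*

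For each failing transcript, fix one certificate as in (b), depending only on the transcript and $\mathcal D$. Call $w=\min\{h,1\}$ its *weight*. Note that $\beta\,\mathbb E_{\mathcal D}w\ge\epsilon$.

**Lemma 10.** *For any data, with probability at least $0.998$, Algorithm 1 returns within the stated time, and in its last round:*

1. *$W_0\le1+\delta$;*
2. *$\mathbb E_\mu\, p(\cdot\mid z)\le1+\delta$ for every prefix $z$;*
3. *$|\Delta(T)|\le\delta$ for every test $T$.*

**Regularity Condition.** Write $\ell(f)=\mathbb E_{\mathcal D}\log f$. We require that in every round of every possible execution, each of the following functions $F$ of $x\in X^n$ satisfies $|\mathbb E_GF-\mathbb E_{\mathcal D^n}F|\le\delta$.

- (R1) $T(x)/W(x)$, for every test $T$.
- (R2) $\frac1n\sum_ig(x_i\mid z)$, for every prefix $z$.
- (R3) $\ell(f_x)$.
- (R4) $\prod_{i<j}w_i(x_i)$ and $\big(\prod_{i<j}w_i(x_i)\big)\log\bar p(y\mid x_{<j})$, for all $j\in[n]$, all $y\in X$ and all weights $w_1,\dots,w_{j-1}$.

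Appendix A shows that this holds with probability at least $0.998$. From now on we assume the regularity condition and the conclusions of Lemma 10.

**Lemma 11.** *In the last round, for every $x\in X^n$ and every prefix $z$,*
$$\log W(x)\le\delta+\sum_{j=1}^n\big(\log\bar p(x_j\mid x_{<j})+g(x_j\mid x_{<j})\big),\qquad\mathbb E_{\mathcal D}\,g(\cdot\mid z)\le2\zeta.\tag{1}$$
*Moreover, let $(f_1,\dots,f_n)$ be one of the tuples, and let $h_j$ be any certificate for the run on $f_j$. Then*
$$(1-\zeta)\,\alpha\;\mathbb E_{\mathcal D^n}\!\left[\frac{\prod_jf_j(x_j)h_j(x_j)}{W(x)}\right]\le(1+2\zeta)^n\prod_j\mathbb E_{\mu_{f_j}}h_j+\zeta^{n+1}.\tag{2}$$

*Proof.* The first bound in (1) follows from the telescoping identity, $W_0\le1+\delta$, and $\log p\le\log\bar p+g$.

Since $\log_+u\le u/e$, item 2 of Lemma 10 gives $\mathbb E_\mu g(\cdot\mid z)\le1/\Gamma=\alpha\zeta$. The function $g$ is nonnegative, and the good samples have mass at least $\alpha$ under $\mu$. So the average of $g(\cdot\mid z)$ over the good samples is at most $\zeta$. By (R2), $\mathbb E_{\mathcal D}g(\cdot\mid z)\le\zeta+\delta\le2\zeta$.

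For (2), let $F(x)=\prod_jf_j(x_j)h_j(x_j)$. Expanding the certificates writes $F$ as a linear combination of tests, with absolute coefficients summing to at most $A=(8\Gamma/\tau)^n$. The map $\Delta$ is linear, so $\Delta(F)\le\delta A$. Since $F\ge0$,
$$(1-\zeta)\alpha\,\mathbb E_G[F/W]\le(1-\zeta)\,\mathbb E_B[F/W]\le\mathbb E_{\mu^n}F+\delta A.$$
By (R1), $\mathbb E_{\mathcal D^n}[F/W]\le\mathbb E_G[F/W]+\delta A$. The two errors add up to at most $2\delta A=\zeta^{n+1}$.

Finally, $\bar p\le p+\zeta$ gives $\mathbb E_\mu f_j\le1+2\zeta$. Hence
$$\mathbb E_{\mu^n}F=\prod_j\mathbb E_\mu[f_jh_j]\le(1+2\zeta)^n\prod_j\mathbb E_{\mu_{f_j}}h_j.\qquad\blacksquare$$

### Proof of Theorem 2

For $b\in G$, apply Lemma 9(a) to the run on $f_b$, and call the resulting certificate and distribution $h_b$ and $\mathcal D_b$. Use (2) with the tuple $(f_b,\dots,f_b)$ and with $h_b$ in every position. The right side is at most $(1+2\zeta)^n+\zeta^{n+1}\le(1+3\zeta)^n$.

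Take logarithms and apply Jensen's inequality. Since $-\log(1-\zeta)\le2\zeta$, we get
$$n\,\ell(f_b)+n\,\mathrm{KL}(\mathcal D\|\mathcal D_b)-\mathbb E_{\mathcal D^n}\log W\le\log(1/\alpha)+5n\zeta.\tag{3}$$

Under $\mathcal D^n$, the sample $x_j$ is independent of $x_{<j}$. Concavity of the logarithm gives
$$\sum_j\mathbb E_{\mathcal D^n}\log\bar p(x_j\mid x_{<j})=\mathbb E_{x\sim\mathcal D^n}\,\mathbb E_{y\sim\mathcal D}\sum_j\log\bar p(y\mid x_{<j})\le n\,\mathbb E_{x\sim\mathcal D^n}\,\ell(f_x).$$
Combining this with (1), (R3) and $\delta\le\zeta$,
$$\mathbb E_{\mathcal D^n}\log W\le\frac n{|G|}\sum_{b\in G}\ell(f_b)+4n\zeta.\tag{4}$$

Now average (3) over $b\in G$ and add (4). The terms $\ell(f_b)$ cancel, and
$$\frac1{|G|}\sum_{b\in G}\mathrm{KL}(\mathcal D\|\mathcal D_b)\le\frac{\log(1/\alpha)}n+9\zeta\le\frac{\log(1/\alpha)}n+\epsilon.\qquad\blacksquare$$

### Proof of Theorem 4

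Given weights $w_1,\dots,w_{j-1}$, let $Z_i=\mathbb E_{\mathcal D}w_i$ and $\nu_i=w_i\mathcal D/Z_i$. Then $Z_i\ge\beta Z_i\ge\epsilon$, so $\nu_i\le\mathcal D/\epsilon$. Define
$$u_j(y)=\mathbb E_{z\sim\nu_1\times\dots\times\nu_{j-1}}\log\bar p(y\mid z).$$
A candidate $f$ of level $j$ is *faithful* to these weights if $\mathbb E_{\mathcal D}(u_j-\log f)_+\le\zeta$.

**Step 1: in any round, a random candidate of level $j$ is faithful with probability at least $\pi$.**

Let $\rho$ be the distribution on good batches that is proportional to $\prod_{i<j}w_i(x_i^b)$. By (R4), the average of this product over $G$ is at least $\epsilon^n-\delta\ge\epsilon^n/2$. So $\rho(b)\le2/(\alpha m\epsilon^n)$ for every $b$. The uniform distribution on $B^k$ therefore dominates $(\alpha\epsilon^n/2)^k\rho^k$. It suffices to show that batches drawn from $\rho^k$ give a faithful candidate with probability at least $1/2$.

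Fix $y$. Since $|\log\bar p|\le\log\Gamma$, (R4) gives
$$\big|\mathbb E_{b\sim\rho}\log\bar p(y\mid x^b_{<j})-u_j(y)\big|\le\frac{2\delta(1+\log\Gamma)}{\epsilon^n}\le\frac\zeta8.$$
The average of $k$ independent copies of $\log\bar p(y\mid x^b_{<j})$ has standard deviation at most $\log\Gamma/\sqrt k\le\zeta/4$. By concavity, $\log f(y)$ is at least this average. Hence the expectation of $(u_j(y)-\log f(y))_+$ is at most $\zeta/2$. Integrating over $y\sim\mathcal D$ and applying Markov's inequality completes the step.

**Step 2: a chain of failing candidates.**

For the analysis, build a chain in every round that forms pools. Suppose $f_1,\dots,f_{j-1}$ have been chosen, and their runs fail with weights $w_1,\dots,w_{j-1}$. Let $f_j$ be the first candidate in pool $j$ that is faithful to these weights and whose run fails. If there is none, the chain stops at level $j$.

Given the model and the tails, pool $j$ is independent of the earlier pools. By Step 1 and the Chernoff bound, it contains at least $\pi L/2$ faithful candidates, except with probability $e^{-\pi L/8}$. By the choice of $L$, with probability at least $0.999$ this holds at every level reached in every round.

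**Step 3: in the last round the chain stops.**

Suppose instead that it produces $f_1,\dots,f_n$, with certificates $h_j$ and weights $w_j$. Put $\Pi=\prod_j(\beta Z_j)\ge\epsilon^n$ and $\nu=\nu_1\times\dots\times\nu_n$.

Since $\alpha=\beta^n$ and $h_j\ge w_j$, Jensen's inequality bounds the left side of (2) from below by
$$(1-\zeta)\,\Pi\;\mathbb E_\nu\!\left[\frac{\prod_jf_j(x_j)}{W(x)}\right]\ge(1-\zeta)\,\Pi\,\exp\Big(\sum_j\mathbb E_{\nu_j}\log f_j-\mathbb E_\nu\log W\Big).$$
By (1), faithfulness, and $\nu_j\le\mathcal D/\epsilon$,
$$\mathbb E_\nu\log W\le\delta+\sum_j\Big(\mathbb E_{\nu_j}u_j+\frac{2\zeta}\epsilon\Big)\le\delta+\sum_j\mathbb E_{\nu_j}\log f_j+\frac{3n\zeta}\epsilon.$$
So the left side of (2) is at least $\Pi\,e^{-6n\zeta/\epsilon}$.

On the other hand, Lemma 9(b) gives $\mathbb E_{\mu_{f_j}}h_j\le\beta Z_j-\epsilon\le(1-\epsilon)\beta Z_j$. The right side of (2) is therefore at most
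$$\Pi\Big[\big((1+2\zeta)(1-\epsilon)\big)^n+(\zeta/\epsilon)^n\Big]\le\Pi\,(1-\epsilon+3\zeta/\epsilon)^n\le\Pi\,e^{-n\epsilon+3n\zeta/\epsilon}.$$
The two bounds give $\epsilon^2\le9\zeta$, which contradicts $\zeta=\epsilon^2/10$.

**Conclusion.** At the level where the chain stops, no faithful candidate fails. So at least a $\pi/(2n)$ fraction of the $nL$ returned transcripts do not fail. We output $\lceil12n/\pi\rceil$ of the transcripts, chosen independently at random. All of them fail with probability at most $e^{-6}$. The bound on $N$ follows from
$$\log(1/\pi)=O\big(k\,(\log(1/\alpha)+n\log(1/\epsilon))\big).$$
The total failure probability is below $0.01$. ∎

## A Regularity condition

We show that the functions in (R1)–(R4) belong to a finite family that does not depend on the data. This is what allows the adversary to see the good batches.

The algorithm $\mathcal A$ is deterministic, and each answer takes at most $5/\tau$ values. So a transcript, or a rounded query, is specified by $O(q\log(5/\tau))$ bits.

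Call a rounded query *selected* if it is a factor of a test used in an update. At most $nR$ queries are selected. By induction over the rounds, $W(x)$ depends on each $x_j$ only through the values of the selected queries at $x_j$. The same is then true of $W_j$, $p$, $\bar p$, $g$ and the candidates. It applies both to their arguments and to the tails and prefixes that define them. Any such point can therefore be recorded in $O(nR\log(5/\tau))$ bits, whether or not it is adversarial.

The state of the algorithm is determined by the following record for each of at most $R+1$ rounds:

- the $Kn$ points of the tails;
- the type and sign of the update;
- for an update by a test, its $n$ queries and the at most $n^2\max\{k,n\}$ points that define its candidates.

Each function in (R1)–(R4) is determined by $\mathcal D$, a state, at most $n$ transcripts with a query index in each, and at most $n^2\max\{k,n\}$ further points. In total this is $\Lambda=q(\alpha\tau\epsilon)^{-O(n)}$ bits. The map from descriptions to functions does not depend on the data.

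All these functions are bounded by $U/\zeta$ in absolute value. By Hoeffding's inequality and a union bound, the regularity condition holds with probability at least $0.998$ once $|G|$ is at least a large constant times $\Lambda(U/\zeta\delta)^2$. This is at most $q(\alpha\tau\epsilon)^{-cn}$ for a universal constant $c$. ∎

## B Certificates: proof of Lemma 9

The rounded queries partition $X$ into finitely many nonempty cells. Consider probability vectors $v$ on the cells that satisfy
$$|\mathbb E_v\bar\phi_i-a_i|\le\tau/2\qquad\text{for all }i.\tag{5}$$
Lift such a vector to a distribution $\mathcal D'$ on $X$. Inside a cell of positive $\mathcal D$-mass use the conditional law of $\mathcal D$, and inside any other cell use an arbitrary point.

Since $|\phi_i-\bar\phi_i|\le\tau/4$, the transcript is valid for $\mathcal D'$. With sums over cells $y$, we also have
$$\mathrm{KL}(\mathcal D\|\mathcal D')=\sum_y\mathcal D_y\log\frac{\mathcal D_y}{v_y},\qquad\sup_S\big(\beta\mathcal D(S)-\mathcal D'(S)\big)=\sum_y(\beta\mathcal D_y-v_y)_+.$$

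We minimize each of these convex functions over $v\ge0$, subject to $\sum_yv_y=1$ and (5). A fitting distribution, mixed with a small multiple of the uniform distribution on cells, is strictly positive and satisfies (5) strictly. So strong duality holds and the dual optimum is attained.

For multipliers $\lambda_0,\dots,\lambda_q$, put
$$h=\lambda_0+\sum_{i\ge1}\lambda_i\bar\phi_i,\qquad c(\lambda)=\lambda_0+\sum_{i\ge1}\lambda_ia_i+\frac\tau2\sum_{i\ge1}|\lambda_i|.$$
The Lagrangian is the objective plus $\sum_yv_yh_y-c(\lambda)$. Its infimum over $v\ge0$ is $-\infty$ unless $h\ge0$. Every fitting $\nu$ satisfies
$$c(\lambda)\ge\mathbb E_\nu h+\frac\tau4\sum_{i\ge1}|\lambda_i|.\tag{6}$$
If $h\ge0$, then $|\lambda_0|\le\mathbb E_\nu h+\sum_{i\ge1}|\lambda_i|$, and (6) gives $\sum_{i\ge0}|\lambda_i|\le8c(\lambda)/\tau$. So $h$ is a certificate whenever $h\ge0$ and $c(\lambda)\le1$.

**(a)** Minimizing cell by cell gives the dual objective $\mathbb E_{\mathcal D}\log h+1-c(\lambda)$. At the optimum $h\ne0$, so $c(\lambda)>0$. Since $1-c\le-\log c$, the optimal value is at most $\mathbb E_{\mathcal D}\log(h/c(\lambda))$. By (6), $h/c(\lambda)$ is the required certificate. Take $\mathcal D'$ to be the lift of a primal minimizer.

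**(b)** Minimizing cell by cell gives the dual objective $\beta\,\mathbb E_{\mathcal D}\min\{h,1\}-c(\lambda)$. If the transcript fails, the optimal value exceeds $\epsilon$. Then $c(\lambda)\le\beta\,\mathbb E_{\mathcal D}\min\{h,1\}-\epsilon\le1$, and (6) gives the claim. ∎

## C Training the model: proof of Lemma 10

**Sampling errors.** After $r\le R$ updates, $\zeta\le W\le1+\gamma r\le U$. Fix a round and a prefix $z\in X^{j-1}$.

Each of $W_{j-1}(z)$ and $\mathbb E_{y\sim\mu}W_j(z,y)$ is an average of $K$ independent variables in $[0,U]$. Both have mean $\mathbb E_{t\sim\mu^{n-j+1}}W(z,t)$. As shown in Appendix A, $W$ distinguishes at most $n(5/\tau)^{n^2R}$ prefixes. Take
$$K=O\big((U/\zeta\delta)^2\,n^2R\log(5/\tau)\big).$$
By Hoeffding's inequality, with probability at least $0.999$, all these averages in all rounds are within $\zeta\delta/2$ of their means. Since $W_{j-1}(z)\ge\zeta$, item 2 follows. We also get $|W_0-\mathbb E_{\mu^n}W|\le\delta/2$.

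The draws in step 4 are independent of the tests. With $S$ tests per round, $O(\log(2SR)/(\zeta\delta)^2)$ draws make all estimates accurate with probability at least $0.999$. Items 1 and 3 then hold whenever the algorithm returns.

**Termination.** Consider the potential
$$J(W)=(1-\zeta)\,\mathbb E_B\log W+\mathbb E_{\mu^n}[\zeta\log W-W].$$
Both $\log w$ and $\zeta\log w-w$ are increasing on $(0,\zeta]$. So taking the maximum with $\zeta$ never lowers $J$. Below we use $\log(1+u)\ge u-u^2$ for $|u|\le1/2$.

An update in step 5 has $s\Delta(T)\ge\delta/2$ and $\gamma T/W\le\gamma/\zeta$. It raises $J$ by at least
$$\gamma s\Delta(T)-\gamma^2/\zeta^2\ge\gamma\delta/4.$$
An update in step 2 has $\mathbb E_{\mu^n}W\ge1+\delta/2$. It raises $J$ by at least
$$\log(1-\gamma)+\gamma(1+\delta/2)\ge\gamma\delta/4.$$

Initially $J=-1$. After $r$ updates, $J\le\log(1+\gamma r)\le\sqrt{\gamma r}$. Hence $\gamma r\delta/4\le1+\sqrt{\gamma r}$, which forces $\gamma r\le64/\delta^2$. So $r\le R$, and the algorithm does not abort.

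**Running time.** We store the factors of each test used in an update as tables on the $mn$ samples. The algorithm evaluates $W$ only at tuples of samples, and each evaluation takes $O(nR)$ operations.

A round has $m$ candidates and $m(q+1)^n$ tests for Theorem 2. It has $nL$ candidates and $L^n(q+1)^n$ tests for Theorem 4. Since $R$, $K$ and $1/\delta$ are at most $(\alpha\tau\epsilon)^{-O(n)}$, the stated bounds follow. ∎

## D Proofs of the corollaries

Queries with a polynomially bounded range can be rescaled to $[0,1]$, at a polynomial cost in tolerance. The next lemma is the standard filter in SQ form.

**Lemma 12.** *Let $\psi:X\to\mathbb R^s$ satisfy $\mathbb E_{\mathcal D}\psi\psi^\top\preceq I$, and let $0<\theta\le1$. There is a deterministic SQ algorithm, with $\mathrm{poly}(s/\theta)$ queries, time and inverse tolerance, that estimates $\mathbb E_{\mathcal D}\psi$ to within $13\sqrt\theta$ on every transcript valid for some $\mathcal D'$ with $\mathrm{KL}(\mathcal D\|\mathcal D')\le\theta$.*

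*Proof.* Set $\psi$ to zero where $\|\psi\|^2>H:=s/\theta$. This event has $\mathcal D$-probability at most $\theta$, so by Cauchy–Schwarz the mean moves by at most $\sqrt\theta$.

Start with the weight $\omega\equiv1$. By querying the entries of $\mathbb E_{\mathcal D'}[\omega\psi\psi^\top]$, we can do one of two things.

- We find a unit vector $v$ with $\mathbb E_{\mathcal D'}[\omega(v\cdot\psi)^2]\ge4$. We then multiply $\omega$ by $1-(v\cdot\psi)^2/H$ and repeat.
- We conclude that the matrix has norm at most $6$. We then output $\mathbb E_{\mathcal D'}[\omega\psi]$, to within $\sqrt\theta$.

Let $p$ and $p'$ be densities of $\mathcal D$ and $\mathcal D'$ with respect to a common measure. Then $\|\sqrt p-\sqrt{p'}\|_2^2\le\mathrm{KL}(\mathcal D\|\mathcal D')\le\theta$. Write $p'=\min\{p',2p\}+(p'-2p)_+$. The second part is at most $2(\sqrt{p'}-\sqrt p)^2$, so its mass is at most $2\theta$.

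Each step removes mass at least $4/H$ from $\omega p'$, of which at most $2/H$ comes from the first part. So the total mass removed is at most $4\theta$, and there are at most $s$ steps. It follows that $\|\sqrt{\omega p'}-\sqrt p\|_2\le3\sqrt\theta$. At the end, for every unit $v$, Cauchy–Schwarz gives
$$\Big|\int(v\cdot\psi)(\omega p'-p)\Big|\le3\sqrt\theta\;\big\|(v\cdot\psi)(\sqrt{\omega p'}+\sqrt p)\big\|_2\le3(\sqrt6+1)\sqrt\theta.$$
The three errors sum to less than $13\sqrt\theta$. ∎

Below we combine Lemma 12, for $\theta=4\kappa$, with Corollary 3.

**Corollary 6(a).** Let $\Sigma=\mathbb Exx^\top$, and suppose $\|w-w^*\|\le r$ for a known $r$. The gradient $(w\cdot x-y)x$ has mean $\Sigma(w-w^*)$ and second moment at most $(\sigma^2+Cr^2)I$. Lemma 12 estimates its mean to within $13\sqrt\theta(\sigma+\sqrt Cr)$. Subtracting this estimate from $w$ gives the new radius
$$(1-1/C_3)\,r+13\sqrt\theta(\sigma+\sqrt Cr)\le\big(1-1/(2C_3)\big)r+13\sqrt\theta\,\sigma.$$
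After $O(C_3\log(2+r_0/(\sigma\sqrt\theta)))$ steps, the radius is $O(C_3\sigma\sqrt\theta)$. ∎

**Corollary 6(b).** Apply Theorem 4 with $\epsilon=\kappa$. It remains to give an SQ algorithm that works whenever $\mathrm{TV}(\mathcal D,\mathcal D')\le\eta:=2\kappa$. Write $\mathcal D'=\mathcal C+\mathcal E$, where $\mathcal C=\min\{\mathcal D,\mathcal D'\}$ and $\mathcal E$ has mass at most $\eta$.

Let $\lambda$ be a large constant times $\sqrt{\log(1/\eta)}$, so that $\mathbb E_{\mathcal D}[(v\cdot x)^2\mathbb 1(|v\cdot x|>\lambda)]\le\eta$ for every unit $v$. Let $H=d/\eta$, and start with $\omega=\mathbb 1(\|x\|^2\le H)$.

At each step we either find a unit $v$ with $\mathbb E_{\mathcal D'}[\omega(v\cdot x)^2]\ge1+\eta\lambda^2+\eta$, or conclude that this quantity is at most $1+\eta\lambda^2+3\eta$ for all unit $v$ and stop. In the first case we multiply $\omega$ by
$$1-(v\cdot x)^2\,\mathbb 1(|v\cdot x|>\lambda)/H.$$

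The measure $\omega\mathcal C$ contributes at most $1$ to the second moment. The part of $\omega\mathcal E$ with $|v\cdot x|\le\lambda$ contributes at most $\eta\lambda^2$. So each step removes at least $\eta/H$ from $\omega\mathcal E$ and at most $\eta/H$ from $\omega\mathcal C$. There are thus at most $H$ steps, and at the end $\mathcal D-\omega\mathcal C$ is a nonnegative measure of mass at most $3\eta$.

By the choice of $\lambda$, this measure has second moment $O(\eta\lambda^2)$ in every direction. The stopping rule then gives the same bound for $\omega\mathcal E$. By Cauchy–Schwarz, every function $s(x,y)$ with $|s|\le1$ satisfies
$$\|\mathbb E_{\mathcal D'}[\omega sx]-\mathbb E_{\mathcal D}[sx]\|=O(\eta\lambda).$$

Now suppose $\|w-w^*\|\le r$. We have $\mathbb E_{\mathcal D}[(y-w\cdot x)x]=w^*-w$. By the tail bounds, clipping the residual at $\pm\lambda(r+\sigma)$ changes this expectation by at most $\eta(r+\sigma)$. So we can estimate $w^*-w$ to within $O(\eta\lambda^2)(r+\sigma)$. For small $\eta$ this is a contraction, and $O(\log(2+r_0/\sigma\eta))$ iterations give error $O(\sigma\eta\log(1/\eta))$. ∎

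**Corollary 7(a).** Let $\chi(x)$ be the vector of Fourier or orthonormal Hermite basis functions of degree at most $r$. Then $\psi=y\chi(x)$ has second moment $I$, and its mean is the vector of low-degree coefficients of the label. Lemma 12 gives a polynomial within squared $L_2$ distance $\epsilon_0+169\theta$ of the label. Its sign errs with at most this probability. ∎

**Corollary 7(b).** Suppose $\mathrm{Cov}(\psi)\preceq2I$ and $\|\mathbb E\psi-a\|\le r$. Then Lemma 12 applies to $(\psi-a)/\sqrt{2+r^2}$, and it reduces the radius to $13\sqrt\theta(\sqrt2+r)$. Iterating estimates $\mathbb E\psi$ to within some $e_0=O(\sqrt\theta)$, and $e_0\le1/8$ for small $c_0$.

Given $S\succeq\Sigma$, apply this to $\psi=S^{-1/2}xx^\top S^{-1/2}$. Its covariance is at most $2I$, and its mean has Frobenius norm at most $\sqrt d$. Let $V$ be the symmetrized estimate. Then $S'=S^{1/2}(V+e_0I)S^{1/2}$ satisfies $\Sigma\preceq S'\preceq\Sigma+S/4$.

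Starting from $S=I$, after $O(\log2\rho)$ repetitions we have $S\preceq2\Sigma$. The next estimate $\hat\Sigma=S^{1/2}VS^{1/2}$ satisfies $\|\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}-I\|_F\le2e_0$. The KL divergence between the two Gaussians is then $O(e_0^2)$, and Pinsker's inequality gives the claim. ∎

**Corollary 7(c).** By Pinsker's inequality, the loss of every hypothesis differs by at most $\sqrt{2\kappa}$ between $\mathcal D$ and $\mathcal D'$. Apply Corollary 3. ∎

**Corollary 8.** Regard a batch as $t$ samples from $\mathcal D^s$, and put $\theta=4\log(1/\alpha)/t$. Let $p$ and $p'$ be the densities of $\mathcal D^s$ and of a distribution with $\mathrm{KL}(p\|p')\le\theta$. Then
$$\mathbb E_p\log_+(p/p')\le\theta+\mathbb E_p[p'/p]\le\theta+1.$$
By Markov's inequality, $p'\ge e^{-10(\theta+1)}p\ge\beta p$ with $p$-probability at least $0.9$. So Corollary 3 applies, and we take the union of the returned lists. ∎

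## E Lower bounds

**Proposition 5(a).** Each sample can be regarded as drawn from $\mathcal D$ with probability $\beta$. Split the samples into groups of $n$. Each group is entirely genuine with probability $\beta^n$, independently of the others. By Hoeffding's inequality, at least $\alpha m$ groups are genuine except with the stated probability. The first $\lceil\alpha m\rceil$ of them serve as $G$. ∎

**Corollary 6(c).** Let $\theta=\log(1/2\alpha)/n$, so that $\kappa/2\le\theta\le1$. For $i\in[d]$, let $\mathcal D_i$ have $x$ uniform on $\{\pm1\}^d$ and $y\in\{\pm\sigma\}$ with $\mathbb E[y\mid x]=\theta\sigma x_i$. This distribution satisfies the assumptions of (b), with $w^*=\theta\sigma e_i$.

The uniform distribution $\mathcal U$ on pairs $(x,y)$ satisfies $\mathcal U^n\ge(1+\theta)^{-n}\mathcal D_i^n\ge2\alpha\mathcal D_i^n$. By the Chernoff bound, for each $i$, a collection of $m$ batches from $\mathcal U^n$ is a legal input for $\mathcal D_i$, except with probability $e^{-\alpha m/4}\le e^{-5}$.

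The $d$ targets are at pairwise distance $\sqrt2\theta\sigma>2\sigma\kappa/3$. So no vector is within $\sigma\kappa/3$ of two of them, and the expected list size on this input is at least $0.89d$. ∎

**Proposition 5(b).** We use a planted constraint satisfaction problem, as in [FPV15]. For $w\in\{\pm1\}^d$, let $\mathcal D_w$ be the law of $(j,w_j)$ with $j$ uniform in $[d]$. The task is to find $w$ to within Hamming distance $d/4$.

*The robust algorithm.* For a sample $(j,y)$, estimate $\mathbb E[y\,\mathbb 1(j=i)]$ to within $1/(10d)$ for each $i$, and output the signs. This takes $d$ queries of tolerance $1/(20d)$. Each wrong sign contributes at least $0.9/d$ to $2\,\mathrm{TV}(\mathcal D_w,\mathcal D')$. So the algorithm is correct whenever $\mathrm{TV}(\mathcal D_w,\mathcal D')\le1/10$.

*The hard batches.* By the Gilbert–Varshamov bound, there is a constant $c'>0$ such that for all large $n$ some subgroup $\mathcal C\le\{\pm1\}^n$ has the following two properties: $2|\mathcal C|\le e^{n/200}$, and every nonempty set $S$ in the dual $\mathcal C^\perp$ has $|S|\ge c'n$. Put $\alpha=1/(2|\mathcal C|)$. Then $4\log(1/\alpha)/n\le1/50$, so by Pinsker's inequality the hypothesis of Corollary 3 holds.

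Let $P_w$ be the law of $(j_i,c_iw_{j_i})_{i\le n}$, where $c$ is uniform in $\mathcal C$ and the $j_i$ are independent and uniform. Then $P_w\ge2\alpha\mathcal D_w^n$. Its density with respect to the uniform distribution $\mathcal U$ on batches is
$$\sum_{S\in\mathcal C^\perp}\ \prod_{i\in S}y_iw_{j_i}.$$

Fix a query $\phi$, a nonempty $S\in\mathcal C^\perp$, and $d\ge2n$. For uniform $w$, the second moment of $\mathbb E_{\mathcal U}[\phi\prod_{i\in S}y_iw_{j_i}]$ is at most the probability that $2|S|$ uniform indices can be split into equal pairs. This probability is at most $(2n/d)^{|S|}$. By the triangle inequality in $L_2$,
$$\mathbb E_w\big(\mathbb E_{P_w}\phi-\mathbb E_{\mathcal U}\phi\big)^2\le4^n(2n/d)^{c'n}.$$

Answer every query according to $\mathcal U$. By Markov's inequality, these answers are valid for all but a fraction $Q\,4^n(2n/d)^{c'n}/\tau'^2$ of the vectors $w$. The resulting list does not depend on $w$. By Hoeffding's inequality, it is correct for at most a fraction $e^{d/16}e^{-d/8}$ of them. Constant success probability therefore requires
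$$Q/\tau'^2=\Omega\big(4^{-n}(d/2n)^{c'n}\big).\qquad\blacksquare$$
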